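\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{The Key Length of Stateless LLM Watermarks:\\ From Statistical to Perfect Undetectability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many secret bits are needed to hide a watermark from an observer with unlimited computing power? Abdalla and Vershynin hide one perfectly by spending fresh key bits on each of the $N$ tokens of a text. We find the order of the shortest key for \emph{stateless} samplers, which, like theirs, see nothing beyond the key, the previous tokens and the current token distribution. Suppose that a detector with no access to the model must succeed for every model with $\sum_j(1-\max p_j)\ge S$, on a dictionary of even size $d$. For a small false-positive rate $\delta$, a total variation error $\e\le0.01$ on one text, and $C\sqrt{N\log(1/\delta)}\le S\le N/C$, the answer is
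\[
\min\Big\{\frac{N^2}{S^2}\log\frac1\delta,\ \ \frac NS\Big(\log\frac1\delta+\sqrt{\log\frac1\delta\,\log\frac1\e}\,\Big)\Big\}+\log(N\log d).
\]
In particular, a stateless scheme with the guarantees of Abdalla and Vershynin needs $\Omega(N)$ key bits. A sampler that keeps one counter is perfectly undetectable with a main term of only $O\big(\frac NS\log\frac NS\log\frac1\delta\big)$.
\end{abstract}

\section{Introduction}
A watermark lets the provider of a large language model (LLM) recognize its output later. The model writes $N$ tokens from a dictionary of size $d$, and at step $j$ it proposes a distribution $p_j$ for the next one. A sampler, which holds a secret key, draws the token from a modified distribution $q_j$. A detector then receives the text and the key, but not the model. Three properties are wanted.
\begin{itemize}
\item {\bf Undetectability:} Averaged over the key, the text has the law prescribed by the model, up to an error $\e$ in total variation. The case $\e=0$ is called \emph{perfect}.
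\item {\bf Completeness:} The detector accepts the watermarked text whenever the model is random enough.
\item {\bf Soundness:} A text written without the key is accepted with probability at most $\delta$.
\end{itemize}

In their closed setting, Abdalla and Vershynin \cite{AV} obtain all three, with $\e=0$ and with no cryptographic assumption. Their scheme is complete once
\[
\sum_{j=1}^N(1-p_j^*)\ge S,\qquad p_j^*=\max_xp_j(x),
\]
for an $S$ of order $\sqrt{N\log(1/\delta)}$. The price is a long key: every token gets its own coloring of the dictionary and its own random sign. They suggest that one coloring may do in practice \cite[Remark 3.1]{AV}, which still leaves $N$ signs. We ask how far the key can be shortened.

Their sampler is \emph{stateless}. By this we mean that $q_j$ is a function of the key, the previous tokens and $p_j$, so that earlier distributions are not remembered. The Gumbel, inverse transform, reweighting and tournament samplers \cite{Aar,KTHL,Hu,SynthID} have this form too, whether their randomness is indexed by position or by a hash of the context. We answer the question for this whole class.

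\subsection{Related Work}
Kuditipudi et al.\ \cite{KTHL} also reach perfect undetectability for one text with fresh randomness at every position. Christ, Gunn and Zamir \cite{CGZ} use a short key, but they protect only against efficient observers, and their sampler keeps a running count of entropy. Wu et al.\ \cite{Wu} study the distortion caused by reusing a key. The optimality theories of Huang et al.\ \cite{Huang} and He et al.\ \cite{He} put no limit on the amount of shared randomness.

The size of the key has received less attention. Tsur et al.\ \cite{Tsur} compare the number of random bits per token used by several schemes. Guo, Kann, Baluta and Bloch \cite{Guo} derive a key rate for covert multi-bit watermarking in an asymptotic model with independent states. Their converse bounds the key by a mutual information. Our bound for small $\e$ is governed instead by rare texts that reveal far more about the key than a typical text does.

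Our hard models are borrowed from Lattimore \cite{Lat}. He proves lower bounds on the text length, for schemes with a fresh key at each step, by drawing the $p_j$ independently from a symmetric law. One of his examples mixes point masses with fair coins. We run the same sampler on two such mixtures and compare the results. Our constructions combine the colorings of \cite{AV} and the tournament of \cite{SynthID} with two classical devices: truncation of a likelihood ratio, as in soft covering \cite{HV}, and reduction of shared randomness by sampling \cite{New}.

\subsection{Main Contributions}
Write $R=N/S$, $L=\log(1/\delta)$ and $\lambda=\log(1/\e)$. Suppose that $d$ is even, $\e\le0.01$, $\delta\le1/C$ and $C\sqrt{NL}\le S\le N/C$, where $C$ is a large constant. Theorem \ref{thm:main} shows that, apart from an additive term $\log(N\log d)$, the shortest key of a stateless scheme has the following order.
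\[
\begin{array}{c|c}
\text{undetectability error}&\text{key length}\\ \hline
\lambda\le L& RL\\
L\le\lambda\le R^2L& R\sqrt{L\lambda}\\
\lambda\ge R^2L,\ \text{including }\e=0& R^2L
\end{array}
\]
Passing from $\e=\delta$ to $\e=0$ thus multiplies the main term by $N/S$. When $S\asymp\sqrt{NL}$ the last line is of order $N$. So the $N$ signs of \cite{AV} are optimal up to a constant among stateless schemes, and hashing the context does not help. To our knowledge, this dependence of the key length on $\e$ is new.

We also find leading constants, up to the same additive term, in the limit $C\to\infty$. For $\lambda\le R^2L/C$ the optimal key has
\[
(1+o(1))\Big(1-\frac1d\Big)\frac NS\Big(\log_2\frac1\delta+\sqrt{\log_2\frac1\delta\,\log_2\frac1\e}\,\Big)
\]
bits (Theorems \ref{thm:lower} and \ref{thm:stat}). For $\e=0$ and $d=2$ it has $(1+o(1))R^2L/2$ bits (Theorems \ref{thm:lower} and \ref{thm:perfect}).

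Here is the intuition. The detector does not know which tokens were random, so the sampler must be ready to use the key at about $n=R^2L$ positions. Typically only about $RL$ of them are random, and only these expose key bits. A stateless sampler cannot count the exposed bits. It can estimate their number from the text and the key, but with probability $\e$ the estimate is too low by about $\sqrt{n\lambda}$. The key must cover this error. Proposition \ref{prop:counter} confirms that memory is the obstacle: with one counter, $\e=0$ is reached with a main term of $O(RL\log R)$.

\subsection{Roadmap}
Section \ref{sec:form} gives the definitions and the main theorem. Section \ref{sec:lower} proves the lower bound. Sections \ref{sec:stat} and \ref{sec:perfect} match it for $\e>0$ and for $\e=0$. Two standard lemmas and a counting argument are proved in the appendix.

\section{The Key Length Formulation}\label{sec:form}
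A \emph{model} assigns to each prefix $x_{<j}\in[d]^{j-1}$, $j\le N$, a distribution $p_j$ on $[d]$. Let $P$ be the resulting law of the text. The model is \emph{$S$-rich} if $\sum_j(1-p_j^*)\ge S$ along every text in the support of $P$.

A \emph{stateless scheme with an $\ell$-bit key} consists of:
\begin{itemize}
\item a random key $K$ with at most $2^\ell$ values, independent of the model;
\item a sampler that draws $x_j$ from $q_j=\Phi_j(K,x_{<j},p_j)$;
\item a detector $D(K,x)\in\{0,1\}$.
\end{itemize}
The scheme may depend on $N,d,S,\delta,\e$, but not on the model. Let $Q_k$ be the law of the watermarked text given $K=k$, and let $Q=\E Q_K$. We call the scheme \emph{admissible} if it is
\begin{itemize}
\item undetectable: $\mathrm{TV}(Q,P)\le\e$ for every model;
\item complete: $\PP\{D(K,x)=1\}\ge0.99$ when $x\sim Q_K$, for every $S$-rich model;
\item sound: $\PP\{D(K,x)=1\}\le\delta$ for every fixed text $x$.
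\end{itemize}
Let $\ell^*$ be the least key length of an admissible stateless scheme.

\begin{remark}[What counts as key]
The sampler may toss any number of fresh coins within a step. Secret randomness that persists between steps is part of the key. Fixed public tables are part of the scheme. We do not restrict their size or the running time.
\end{remark}

Logarithms are natural unless a base is shown. Throughout,
\[
R=\frac NS,\qquad L=\log\frac1\delta,\qquad\lambda=\log\frac1\e,\qquad\kappa=1-\frac1d,\qquad\rho=\frac1{2\kappa}\in\Big[\frac12,1\Big].
\]
We refer to the following conditions, in which $C$ is a large constant:
\begin{gather}
d\text{ is even},\qquad0\le\e\le0.01,\qquad0<\delta\le1/C,\qquad C\le S\le N/C,\label{c1}\\
S\ge C\sqrt{NL},\label{c2}\\
\lambda\le R^2L/C.\label{c3}
\end{gather}
Conditions \eqref{c1} and \eqref{c3} imply
\begin{equation}\label{small}
L+\lambda\le C^{-1/2}R\big(L+\sqrt{L\lambda}\big).
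\end{equation}

\begin{theorem}[Optimal key length]\label{thm:main}
There is an absolute constant $C$ such that, under \eqref{c1} and \eqref{c2},
\[
\ell^*\asymp\min\big\{R^2L,\ R(L+\sqrt{L\lambda})\big\}+\log(N\log d),
\]
with absolute implied constants.
\end{theorem}

\begin{proof}
Apply Theorems \ref{thm:lower}, \ref{thm:stat} and \ref{thm:perfect} below with $\gamma=1/2$. The additive term is necessary by Theorem \ref{thm:lower}(c). If \eqref{c3} holds, the minimum is comparable to its second entry, and Theorems \ref{thm:lower}(a) and \ref{thm:stat} give the claim. Otherwise the minimum is comparable to $R^2L$, and Theorem \ref{thm:perfect} gives the upper bound. A scheme stays admissible when $\e$ is raised to $\exp(-R^2L/C)$, so Theorem \ref{thm:lower}(a) gives $\ell^*\gtrsim R^2L$.
\end{proof}

The lower bound in this proof does not use \eqref{c2}. It therefore applies at the threshold of \cite{AV}, whatever its constant.

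In the proofs below, $\gamma\in(0,1)$ is given. We choose $t\in(0,1/3]$ small in terms of $\gamma$, and then $C$ large in terms of $t$. The constants in $O(\cdot)$ are absolute. We use the Azuma--Hoeffding inequality in this form: if a martingale starts at $0$ and each increment lies, given the past, in an interval of length $2$, then it reaches $s>0$ within $N$ steps with probability at most $e^{-s^2/2N}$. We also need two standard lemmas, which are proved in Appendix \ref{app:lemmas}.

\begin{lemma}[Likelihood ratios]\label{lem:lr}
Let $0<t\le1/3$. Suppose that, given the past, $\zeta_j$ has law $(1+g_j)\nu_j$. Here the probability measure $\nu_j$ and the function $g_j$ are determined by the past, and $|g_j|\le t$. Then for each $u>0$, with probability at least $1-e^{-u}$,
\[
\sum_{j=1}^N\log\big(1+g_j(\zeta_j)\big)\le\frac{1+3t}2\sum_{j=1}^N\int g_j^2\,d\nu_j+\frac ut.
\]
\end{lemma}

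\begin{lemma}[Short lists]\label{lem:list}
Let $B\ge1$ and $0<a<1$. Let $\mathcal F$ be a finite family of functions of a random variable $\omega$, each with values in $[0,B]$ and mean at most $1$. If $M\ge3Ba^{-2}\log(4|\mathcal F|)$, there are points $\omega_1,\dots,\omega_M$ such that
\[
\Big|\frac1M\sum_{k=1}^Mf(\omega_k)-\E f(\omega)\Big|\le a\qquad\text{for all }f\in\mathcal F.
\]
\end{lemma}

\section{The Lower Bound}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\gamma\in(0,1)$ there is $C$ such that, under \eqref{c1}, every admissible stateless scheme with an $\ell$-bit key satisfies the following.
\begin{enumerate}
\item[(a)] If \eqref{c3} holds, then $\ell\log2\ge(1-\gamma)\kappa R\big(L+\sqrt{L\lambda}\big)$.
\item[(b)] If $\e=0$ and $d=2$, then $\ell\ge(1-\gamma)R^2L/2$.
\item[(c)] In all cases, $\ell\ge\log_2(N\log_2d)-2$.
\end{enumerate}
\end{theorem}

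Part (c) is proved in Appendix \ref{app:count}. For the other parts we first modify the sampler: whenever it draws a token with $p_j(x)=0$, it redraws from $p_j$. The old and new texts can be coupled so that they agree unless the old one leaves the support of $P$. This has probability at most $\e$. The new scheme is therefore stateless, has total variation error at most $2\e$, and is complete with probability $0.98$. We work with it for the rest of this section.

\subsection{The hard models}
Fix a \emph{density} $\eta\in[0,1)$. Draw $p_1,\dots,p_N$ independently of each other and of the key. With probability $\eta$, let $p_j$ be uniform on a uniformly random pair of distinct tokens. Otherwise let it be the point mass at a uniformly random token. These distributions do not depend on the prefix. Let $\PP_\eta$ be the joint law of the key, the model and the watermarked text.

Given $K$ and $x_{<j}$, write $(1+w_j(x,y))/2$ for the probability that the sampler outputs $x$ when $p_j$ is uniform on $\{x,y\}$. Then $w_j(x,y)=-w_j(y,x)\in[-1,1]$. Set
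\[
m_j(x)=\frac1{d-1}\sum_{y\ne x}w_j(x,y),\qquad
\sigma_j^2=\frac1{d(d-1)}\sum_{x\ne y}w_j(x,y)^2,\qquad
\Gamma=\sum_{j=1}^N\sigma_j^2.
\]
We call $\Gamma$ the \emph{energy}. It adds up the squared biases that the sampler was prepared to use, including those at steps that turned out to be deterministic. Averaging over $p_j$ gives
\begin{equation}\label{trans}
\PP_\eta\{x_j=x\mid K,\,x_{<j},\,p_1,\dots,p_{j-1}\}=\frac{1+\eta m_j(x)}d.
\end{equation}
Since the sampler is stateless, $m_j$ and $\sigma_j$ are functions of $(K,x_{<j})$ alone, and they are the same functions for every $\eta$.

\begin{lemma}\label{lem:pair}
We have $\frac1d\sum_xm_j(x)^2\le\rho\sigma_j^2$.
\end{lemma}

\begin{proof}
Drop the index $j$, and let $(x,y)$ be a uniform ordered pair of distinct tokens. Antisymmetry gives $\E m(x)=0$. Hence $\E m(x)m(y)=-\E m(x)^2/(d-1)$ and $\E(m(x)-m(y))^2=4\rho\,\E m(x)^2$. By antisymmetry and Cauchy--Schwarz,
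\[
\E m(x)^2=\E\,w(x,y)m(x)=\tfrac12\E\,w(x,y)\big(m(x)-m(y)\big)\le\sigma\sqrt{\rho\,\E m(x)^2}.\qedhere
\]
\end{proof}

\subsection{Soundness and Completeness}
From now on let
\[
\eta=\frac{2(1+t)}R,\qquad G=\frac{2(L-3-3/t)}{(1+3t)\rho\eta^2}.
\]
For large $C$ we have $\eta\le t/2$ and $G>0$.

\begin{proposition}[Detection needs energy]\label{prop:energy}
$\PP_\eta\{\Gamma\ge G\}\ge0.87$.
\end{proposition}

\begin{proof}
The number of pair steps is binomial with mean $2(1+t)S$, and each of them adds $1/2$ to $\sum_j(1-p_j^*)$. As $S\ge C$, the model is $S$-rich with probability at least $0.99$. Thus $\PP_\eta\{D=1\}\ge0.97$.

Under $\PP_0$ the text is uniform and independent of the key, so $\PP_0\{D=1\}\le\delta$. By \eqref{trans}, the law of $(K,x)$ under $\PP_\eta$ has density $H=\prod_j(1+\eta m_j(x_j))$ with respect to its law under $\PP_0$. Therefore
\[
\PP_\eta\{D=1,\ \log H\le L-3\}\le e^{L-3}\delta=e^{-3}.
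\]
By Lemmas \ref{lem:lr} and \ref{lem:pair}, outside another event of probability at most $e^{-3}$,
\[
\log H\le\frac{1+3t}2\rho\eta^2\Gamma+\frac3t.
\]
The right side thus exceeds $L-3$ with probability at least $0.97-2e^{-3}\ge0.87$.
\end{proof}

If the model is more random than expected, the sampler would like to notice this and stop early. The next proposition limits how reliably it can do so.

\begin{proposition}[Change of density]\label{prop:change}
If $\eta\le\eta'\le t/2$, then
\[
\PP_{\eta'}\{\Gamma\ge G\}\ge\frac12\exp\Big(-\frac{(\eta'-\eta)^2L}{(1-t)\eta^2}-\frac1t\Big).
\]
\end{proposition}

\begin{proof}
Let $T$ be the first $j$ with $\sigma_1^2+\dots+\sigma_j^2\ge G$, or $T=N$ if there is none. This is a stopping time for the key and the text, and the event $\{\Gamma\ge G\}$ is decided by time $T$. Also,
\[
\sum_{j\le T}\sigma_j^2\le G+1\le\frac{2L}{(1+3t)\rho\eta^2}.
\]
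For $j\le T$, define $g_j$ by $1+\eta m_j=(1+g_j)(1+\eta'm_j)$. By \eqref{trans},
\begin{equation}\label{com}
\PP_{\eta'}\{\Gamma\ge G\}=\E_\eta\Big[\one_{\{\Gamma\ge G\}}\prod_{j\le T}\big(1+g_j(x_j)\big)^{-1}\Big].
\end{equation}
We have $|g_j|\le t$. With $\nu_j(x)=(1+\eta'm_j(x))/d$, Lemma \ref{lem:pair} gives
\[
\int g_j^2\,d\nu_j=\frac1d\sum_x\frac{(\eta'-\eta)^2m_j(x)^2}{1+\eta'm_j(x)}\le\frac{(\eta'-\eta)^2\rho\sigma_j^2}{1-t}.
\]
Apply Lemma \ref{lem:lr} under $\PP_\eta$, with $u=1$ and with $g_j=0$ after time $T$. With probability at least $1-e^{-1}$,
\[
\sum_{j\le T}\log\big(1+g_j(x_j)\big)\le\frac{(\eta'-\eta)^2L}{(1-t)\eta^2}+\frac1t.
\]
This event and $\{\Gamma\ge G\}$ occur together with probability at least $0.87-e^{-1}>1/2$. Restrict the expectation in \eqref{com} to their intersection.
\end{proof}

\subsection{Undetectability}
Energy spent at random steps exposes the key. A short key therefore forces high energy to be very rare.

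\begin{proposition}[Energy needs key]\label{prop:key}
Let $\e>0$ and $0<\eta'<1$. If $\PP_{\eta'}\{\Gamma\ge G\}>4\e$, then
\[
\ell\log2\ge\frac{1-t}2\,\eta'G-\Big(1+\frac1t\Big)\lambda.
\]
\end{proposition}

\begin{proof}
Consider the ratio $A=Q_K(x)/P(x)=\prod_jq_j(x_j)/p_j(x_j)$ at the watermarked text. We bound it from both sides.

For a fixed model, let $F$ be the set of texts $x$ such that $Q_k(x)>2^\ell P(x)/\e$ for some $k$. A union bound over the keys gives $P(F)\le\e$. Hence $Q(F)\le3\e$ by undetectability. Averaging over the model, we get
\begin{equation}\label{Aup}
\log A\le\ell\log2+\lambda
\end{equation}
outside an event of $\PP_{\eta'}$-probability at most $3\e$.

In the binomial series of $(1+w)^{1-t}$, all coefficients of positive even order are negative. So for $|w|\le1$,
\[
\tfrac12(1+w)^{1-t}+\tfrac12(1-w)^{1-t}\le1-\tfrac12t(1-t)w^2.
\]
Condition on $K$, $x_{<j}$ and $p_1,\dots,p_{j-1}$. Since $w_j$ is antisymmetric, the conditional mean of $(q_j(x_j)/p_j(x_j))^{-t}$ is
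\[
1-\eta'+\frac{\eta'}{d(d-1)}\sum_{x\ne y}\big(1+w_j(x,y)\big)^{1-t}\le\exp\big(-\tfrac12t(1-t)\eta'\sigma_j^2\big).
\]
It follows that $\E_{\eta'}\big[A^{-t}\exp(\frac12t(1-t)\eta'\Gamma)\big]\le1$. By Markov's inequality,
\begin{equation}\label{Alow}
\log A\ge\frac{1-t}2\,\eta'\Gamma-\frac\lambda t
\end{equation}
outside an event of probability at most $\e$. By assumption, some outcome satisfies \eqref{Aup}, \eqref{Alow} and $\Gamma\ge G$ at once.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Put
\[
\lambda'=\max\{\lambda-3-1/t,\,0\},\qquad\eta'=\eta\Big(1+\sqrt{(1-t)\lambda'/L}\Big).
\]
By \eqref{c1} and \eqref{c3}, $\eta'\le4/C+4/\sqrt C\le t/2$. If $\lambda'>0$, Proposition \ref{prop:change} gives $\PP_{\eta'}\{\Gamma\ge G\}\ge e^3\e/2>4\e$. If $\lambda'=0$, then $\eta'=\eta$ and this probability is at least $0.87>4\e$. In both cases Proposition \ref{prop:key} applies.

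We have $\sqrt{\lambda'}\ge\sqrt\lambda-\sqrt{3+1/t}$ and $1/(\rho\eta)=\kappa R/(1+t)$. As $L$ is large in terms of $t$,
\[
\frac{1-t}2\,\eta'G\ge(1-O(t))\,\kappa R\big(L+\sqrt{L\lambda}\big).
\]
By \eqref{small}, the term $(1+1/t)\lambda$ is absorbed in the error when $C$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Fix a text $x$. Let $z_j(k)$ be the value of $w_j(x_j,y)$ for the key $k$ and the prefix $x_{<j}$, where $y$ is the token other than $x_j$. Then $\sigma_j^2=z_j(k)^2$.

For $J\subseteq[N]$, consider the model that is uniform at the steps in $J$ and emits $x_j$ at every other step $j$. The identity $Q(x)=P(x)$ reads $\E\prod_{j\in J}(1+z_j(K))=1$. By induction on $|J|$, we get $\E\prod_{j\in J}z_j(K)=0$ for all nonempty $J$. So for any signs $s_j$, the nonnegative Riesz product $\prod_j(1+s_jz_j(K))$ has mean $1$. Take $s_j$ to be the sign of $z_j(k)$. Since $1+|z|\ge2^{z^2}$ on $[-1,1]$,
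\[
\PP\{K=k\}\,2^{\Gamma(k,x)}\le\PP\{K=k\}\prod_j\big(1+|z_j(k)|\big)\le1
\]
for all $k$ and $x$. The keys of probability below $2^{-\ell-1}$ have total mass at most $1/2$. Hence $\Gamma\le\ell+1$ with probability at least $1/2$. Proposition \ref{prop:energy} now gives $\ell+1\ge G\ge(1-O(t))R^2L/2$.
\end{proof}

\section{Statistical Setting}\label{sec:stat}

\begin{theorem}[Upper bound for $\e>0$]\label{thm:stat}
For every $\gamma\in(0,1)$ there is $C$ such that, under \eqref{c1}--\eqref{c3},
\[
\ell^*\log2\le(1+\gamma)\kappa R\big(L+\sqrt{L\lambda}\big)+O\big(\log(N\log d)\big).
\]
\end{theorem}

We first build a scheme whose key is long but is hardly ever exposed by much. We then shorten the key.

\subsection{The watermarking scheme}
A \emph{coloring} is a vector $\Delta\in\{-1,1\}^d$ with zero sum. A uniformly random coloring separates two given tokens with probability $\rho$. The long key $\omega=(\Delta_1,\dots,\Delta_N)$ consists of independent uniform colorings. Set
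\[
Z_j=\sum_{i\le j}\Delta_i(x_i),\quad\tau=\sqrt{2N\log(2/\delta)},\quad S'=\frac{(1-1/N)S}\kappa,\quad\theta=\frac{\tau+4\sqrt N}{S'}.
\]
The detector accepts if $\max_jZ_j\ge\tau$. Call step $j$ \emph{active} if $Z_i<\tau$ for all $i<j$. The sampler can decide this from the key and the prefix.

At step $j$ the sampler draws $N$ independent tokens from $p_j$ and forms their empirical distribution $\hat p_j$. If the step is inactive, it draws $x_j$ from $\hat p_j$. If the step is active, it outputs $x$ with probability
\begin{equation}\label{tilt}
\hat p_j(x)\big(1+\theta f_j(x)\big),\qquad f_j(x)=\Delta_j(x)-\langle\hat p_j,\Delta_j\rangle.
\end{equation}
This is a weakened tournament layer \cite{SynthID}. It is a probability distribution, because $f_j$ has mean zero under $\hat p_j$ and $|\theta f_j|\le2\theta\le t$ by \eqref{c2}.

The \emph{record} $z$ consists of the text and all the auxiliary tokens. We use $\hat p_j$ in place of $p_j$ only to make the set of records finite: there are at most $d^{N(N+1)}$ of them. Let $\bar P$ be the law of the record when $\theta=0$. Given $\omega$, the record has law $A(\omega,z)\bar P(z)$, where
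\[
A(\omega,z)=\prod_{j\text{ active}}\big(1+\theta f_j(x_j)\big).
\]
The function $A$ does not depend on the model. For fixed $z$, integrating out $\Delta_N,\dots,\Delta_1$ in this order gives $\E_\omega A(\omega,z)=1$.

\subsection{Soundness and Completeness}
Let $u=\lambda+2$ and define $B$ by
\[
\log B=\frac{1+3t}2\,\theta\big(\tau+1+\sqrt{2Nu}\big)+\frac ut.
\]

\begin{proposition}[The long key]\label{prop:long}
With the key $\omega$, a fixed text is accepted with probability at most $\delta/2$. The watermarked text of an $S$-rich model is rejected with probability at most $e^{-8}$. For every model, the watermarked record satisfies $\PP\{A>B\}\le\e/3$.
\end{proposition}

\begin{proof}
For a fixed text, $Z_j$ is a simple random walk, so the first claim follows from Azuma--Hoeffding.

For watermarked text, reveal $\Delta_j$ at step $j$. Since $\E\Delta_j(x)\Delta_j(y)=-1/(d-1)$ for $x\ne y$, we have, conditionally on the past,
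\[
v_j:=\E\sum_x\hat p_j(x)f_j(x)^2=\frac{\E\big(1-\|\hat p_j\|_2^2\big)}\kappa=\frac{(1-1/N)\big(1-\|p_j\|_2^2\big)}\kappa.
\]
By \eqref{tilt}, the conditional mean of $\Delta_j(x_j)$ at an active step is $\theta v_j$. Let $T$ be the last active step and $V=\sum_{j\le T}v_j$. Azuma--Hoeffding gives
\begin{equation}\label{azuma}
\PP\{\theta V-Z_T\ge s\}\le e^{-s^2/2N},\qquad s>0.
\end{equation}

If the text is rejected, then $T=N$ and $Z_T<\tau$. For an $S$-rich model we then have $V\ge S'$, because $\|p_j\|_2^2\le p_j^*$. Hence $\theta V-Z_T\ge4\sqrt N$, and \eqref{azuma} proves the second claim.

For every model, $Z_T\le\tau+1$. So \eqref{azuma} gives $\theta V\le\tau+1+\sqrt{2Nu}$ with probability at least $1-e^{-u}$. Now apply Lemma \ref{lem:lr}, where $\zeta_j$ consists of $\Delta_j$ and all tokens drawn at step $j$. Take $g_j=\theta f_j(x_j)$ at active steps and $g_j=0$ at the others. With probability at least $1-e^{-u}$,
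\[
\log A\le\frac{1+3t}2\,\theta^2V+\frac ut.
\]
Thus $\PP\{A>B\}\le2e^{-u}\le\e/3$.
\end{proof}

\subsection{Undetectability with a short key}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
For each record $z$, with text $x$, consider the three functions of $\omega$
\[
A\one_{\{A\le B\}},\qquad A\one_{\{A\le B\}}D(\omega,x),\qquad D(\omega,x).
\]
Apply Lemma \ref{lem:list} to all of them with $a=\e\delta/2$, and let $M=2^\ell$ be the least power of two that it allows. The list $\omega_1,\dots,\omega_M$ does not depend on the model. Make it public. The new key $K$ is uniform on $[M]$, and both algorithms use $\omega_K$.

A fixed text is now accepted with probability at most $\delta/2+a\le\delta$. For any model, the new law $\bar Q$ of the record satisfies
\[
\bar Q(z)\ge\bar P(z)\,\frac1M\sum_k\big(A\one_{\{A\le B\}}\big)(\omega_k,z)\ge\bar P(z)\Big(1-\E_\omega A\one_{\{A>B\}}-a\Big).
\]
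Summing the positive parts of $\bar P-\bar Q$ and using Proposition \ref{prop:long}, we get $\mathrm{TV}(Q,P)\le\e/3+a\le\e$. Likewise, for an $S$-rich model the text is accepted with probability at least
\[
\sum_z\bar P(z)\Big(\E_\omega A\one_{\{A\le B\}}D-a\Big)\ge1-e^{-8}-\e/3-a\ge0.99.
\]
So the scheme is admissible. Its key length satisfies
\[
\ell\log2\le\log B+2(L+\lambda)+O\big(\log(N\log d)\big).
\]
For large $C$ we have $\theta\le(1+t)\kappa\sqrt{2NL}/S$ and $\tau+1+\sqrt{2Nu}\le(1+t)\sqrt{2N}(\sqrt L+\sqrt\lambda)$. Therefore
\[
\log B\le(1+O(t))\,\kappa R\big(L+\sqrt{L\lambda}\big)+(\lambda+2)/t.
\]
The terms $2(L+\lambda)$ and $(\lambda+2)/t$ are absorbed by \eqref{small}.
\end{proof}

\section{Perfect Setting}\label{sec:perfect}

\begin{theorem}[Upper bound for $\e=0$]\label{thm:perfect}
For every $\gamma\in(0,1)$ there is $C$ such that, under \eqref{c1} and \eqref{c2}, some stateless scheme is admissible with $\e=0$ and has key length at most
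\[
(1+\gamma)\,8\kappa^4R^2L+\log_2(N\log d)+O(1).
\]
\end{theorem}

For $d=2$ we have $8\kappa^4=1/2$, as in Theorem \ref{thm:lower}(b). The scheme uses colorings and signs as in \cite{AV}, but only at a few secret positions.

\subsection{The watermarking scheme}
A \emph{design} $\omega$ consists of positions $j_1<\dots<j_n$ in $[N]$ and colorings $\Delta_1,\dots,\Delta_n$. The key has two independent parts: a uniform index into a public list of designs, and independent uniform signs $r_1,\dots,r_n$.

At step $j$, divide a circle of length $1$ into arcs of lengths $p_j(1),\dots,p_j(d)$. Pick a uniform point. Let $y$ be the token at this point and $y'$ the token at the opposite point. The pair $(y,y')$ is exchangeable, both tokens have law $p_j$, and
\begin{equation}\label{anti}
\PP\{y\ne y'\}=\min\{1,\,2(1-p_j^*)\}\ge2\rho(1-p_j^*),
\end{equation}
since $1-p_j^*\le\kappa$ and $\rho\le1$. If $j=j_i$ and $\Delta_i(y)\ne\Delta_i(y')$, the sampler \emph{consults} $r_i$ and outputs the token of color $r_i$. In all other cases it outputs $y$. Let $x_j$ be the output and $x_j'$ the other member of the pair.

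The detector accepts if $Z:=\sum_{i=1}^nr_i\Delta_i(x_{j_i})\ge\sqrt{2nL}$.

\subsection{Undetectability}
In this section the record is $z=(x_j,x_j')_{j\le N}$, and $\bar P$ is its law when the sampler always outputs $y$. Let
\[
I(\omega,z)=\{i:\Delta_i(x_{j_i})\ne\Delta_i(x'_{j_i})\}
\]
be the set of consulted indices. By exchangeability, the law of the record given $\omega$ and $r$ is
\begin{equation}\label{rec}
\bar P(z)\prod_{i\in I(\omega,z)}2\cdot\one\{r_i=\Delta_i(x_{j_i})\}.
\end{equation}
Its average over the signs is $\bar P(z)$, for every design. So the scheme is perfectly undetectable, and the record is independent of the design.

\subsection{Soundness and Completeness}

\begin{lemma}[A list of designs]\label{lem:design}
Assume \eqref{c1} and \eqref{c2}, and let $R^2L/2\le n\le N$. There is a list of $O(N\log d)$ designs with the following property. For every $S$-rich model, if $z\sim\bar P$ and $\omega$ is drawn independently and uniformly from the list, then
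\[
|I(\omega,z)|\ge(1-t)^2\,2\rho^2n/R
\]
with probability at least $1-3/400$.
\end{lemma}

\begin{proof}
Call a record \emph{good} if $x_j\ne x'_j$ for at least $(1-t)2\rho S$ values of $j$. We have $2\rho tS\ge4\sqrt N$ by \eqref{c2}. So by \eqref{anti} and Azuma--Hoeffding, the record is good with probability at least $1-1/400$.

Fix a good record and draw $\omega$ uniformly from all designs. Then $|I|$ is a sum, over the positions $j$ with $x_j\ne x_j'$, of indicators with nonpositive covariances. Its mean is at least $(1-t)2\rho^2n/R\ge RL/6$, and its variance is at most its mean. By Chebyshev's inequality, the claimed bound fails with probability at most $6/(t^2RL)\le1/400$.

Apply Lemma \ref{lem:list}, with $B=1$ and $a=1/400$, to the indicators of these failures. There are at most $d^{2N}$ of them, one for each good record.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:perfect}]
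Take $n=\lceil(1+\gamma)R^2L/(2\rho^4)\rceil$, and note that $1/(2\rho^4)=8\kappa^4$. We have $n\le N$ by \eqref{c2}. With the list from Lemma \ref{lem:design}, the key has the stated length. For a fixed text and design, $Z$ is a sum of $n$ independent signs, so the scheme is sound by Hoeffding's inequality.

Now let the text be watermarked, and condition on $\omega$ and $z$. By \eqref{rec}, the terms of $Z$ with $i\in I$ equal $1$, and the others are independent uniform signs. By Chebyshev's inequality, $Z\ge|I|-20\sqrt n$ with probability at least $1-1/400$. So for an $S$-rich model, with probability at least $0.99$,
\[
Z\ge(1-t)^2\sqrt{2(1+\gamma)nL}-20\sqrt n\ge\sqrt{2nL}.\qedhere
\]
\end{proof}

\subsection{A sampler with a counter}
The lower bound of order $R^2L$ fails once the sampler may remember how many signs it has consulted.

\begin{proposition}[One counter]\label{prop:counter}
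Assume \eqref{c1} and \eqref{c2} with a large absolute constant $C$. Allow the sampler to keep one counter with $O(RL)$ values. Then there is a sound, complete and perfectly undetectable scheme with key length $O(RL\log R)+\log_2(N\log d)$.
\end{proposition}

\begin{proof}
Let $n=\lceil C_1R^2L\rceil$, $h=\lfloor n/(8R)\rfloor$ and $k=\lceil L\rceil$. Choose the absolute constant $C_1$ so large that $h\ge k\ge2$ and $h\ge\sqrt{2ekn}+20\sqrt n$. For large $C$ we have $n\le N$. We make three changes to the scheme above.

First, the signs are only $2h$-wise independent. Choosing columns greedily gives a binary matrix with $n$ columns, any $2h$ of them linearly independent, and with $\lceil\log_2\sum_{i\le2h}\binom ni\rceil$ rows. The signs are the inner products of these columns with a uniform binary vector. This costs $O(h\log(n/h))=O(RL\log R)$ bits. Second, the sampler counts its consultations, and after $h$ of them it always outputs $y$. Third, the detector accepts if $Z\ge\sqrt{2ekn}$.

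Formula \eqref{rec} holds with $I$ replaced by its first $\min\{h,|I|\}$ elements. Its average over the signs is still $\bar P(z)$, so undetectability remains perfect. For a fixed text, $\E Z^{2k}$ is the same as for independent signs, and so is at most $(2kn)^k$. By Markov's inequality, the text is accepted with probability at most $e^{-k}\le\delta$.

For an $S$-rich model, Lemma \ref{lem:design} with $t=1/3$ gives $|I|\ge h$ with probability at least $1-3/400$. Condition on such $\omega$ and $z$. This fixes $h$ signs, and each of them contributes $1$ to $Z$. The remaining signs are still uniform and pairwise independent. By Chebyshev's inequality, $Z\ge h-20\sqrt n\ge\sqrt{2ekn}$ with probability at least $1-1/400$.
\end{proof}

\begin{remark}[Size of the public lists]
The lists in this section have $O(N\log d)$ entries. The list in Section \ref{sec:stat} has $2^\ell$ entries, so Theorem \ref{thm:stat} is a statement about key length and not about efficiency. All the lists come from the probabilistic method.
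\end{remark}

\appendix

\section{Proofs of Lemmas \ref{lem:lr} and \ref{lem:list}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:lr}]
For $|s|\le t\le1/3$, the second derivative of $(1+s)^{1+t}$ is at most $t(1+t)/(1-t)\le t(1+3t)$. Put $\chi_j=\int g_j^2\,d\nu_j$. As $\int g_j\,d\nu_j=0$, Taylor's formula bounds the conditional mean of $(1+g_j(\zeta_j))^t$ by
\[
\int(1+g_j)^{1+t}\,d\nu_j\le\exp\big(\tfrac12t(1+3t)\chi_j\big).
\]
Hence $\prod_j(1+g_j(\zeta_j))^t\exp(-\frac12t(1+3t)\chi_j)$ has mean at most $1$. Apply Markov's inequality and take logarithms.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:list}]
Let $\omega_1,\dots,\omega_M$ be independent copies of $\omega$. Each $f\in\mathcal F$ has variance at most $B\,\E f\le B$. By Bernstein's inequality, its empirical mean is off by more than $a$ with probability at most
\[
2\exp\Big(-\frac{Ma^2}{2B+2Ba/3}\Big)\le2\exp\Big(-\frac{Ma^2}{3B}\Big)\le\frac1{2|\mathcal F|}.
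\]
A union bound shows that the list works with probability at least $1/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}(c)}\label{app:count}
We use the rank of a tree, in the sense of Ehrenfeucht and Haussler \cite{EH}. Consider models whose distributions are point masses or are uniform on pairs. Say that $\mathcal A\subseteq[d]^N$ has rank at least $n$ if it contains the support of such a model with at least $n$ pair steps along every text. Let $b(N,n)$ be the largest size of a set without this property. Then $b(N,0)=0$, and $b(0,n)=1$ for $n\ge1$.

Take a set without the property and split it by the first token. No part has rank at least $n$, and at most one part has rank at least $n-1$. Thus $b(N,n)\le b(N-1,n)+(d-1)b(N-1,n-1)$, and by induction
\[
b(N,n)\le\sum_{i<n}\binom Ni(d-1)^i.
\]
For $n=\lceil2S\rceil$ and $S\le N/20$, this is at most $2^{N/2}d^{N/10}\le d^{0.6N}$.

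Now group the texts by the set of keys that accept them. Some group $\mathcal A$ has at least $d^N2^{-2^\ell}$ elements. By soundness, its set of accepting keys has probability at most $\delta$. So for a model supported in $\mathcal A$, the watermarked text is accepted with probability at most $\e+\delta<0.99$. No such model can be $S$-rich, so $\mathcal A$ does not have rank at least $\lceil2S\rceil$. It follows that $d^N2^{-2^\ell}\le d^{0.6N}$, that is, $2^\ell\ge0.4N\log_2d$. \qed

\end{document}
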